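# The Chance Level of Context Matching for Random Logos

Claude

*Autonomous unpublished manuscript*

***Abstract*—A logo is declared present when a large enough fraction of its keypoints is matched. We ask which fraction can be matched, with contexts preserved, in an image unrelated to the logo. We model both as independent Poisson processes of keypoints and ignore descriptors. Contexts are small compared with the logo and hold of order $k\gg\log n/\log\log n$ of its $n$ keypoints. With at least three sectors and variable scale, the limiting fraction is a staircase in the clutter density $k^\gamma$. It is $0$ for $1\le\gamma<3$, the largest density of a set avoiding the band radii for $3<\gamma<4$, and $1$ for $\gamma>4$. We also treat isotropic contexts, fixed scale and imperfect matchings. In particular, the largest common induced subgraph of two independent planar random geometric graphs with $n$ vertices and mean degree $\log n/\log\log n\ll D\ll n$ has $(m_1+o(1))n$ vertices. Here $m_1\in[0.229,0.247]$ is the largest density of a measurable planar set with no unit distance. For $1\ll D\ll\log n/\log\log n$ it has $(1-o(1))n$ vertices.**

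***Index Terms*—Logo detection, false acceptance, common induced subgraph, distance-avoiding sets.**

## I. Introduction and Related Work

Logos are usually seen amid clutter and partly hidden, so a detector has to accept partial matches. Sahbi, Ballan, Serra and Del Bimbo [1] give each keypoint a polar context, made of bands and sectors in the keypoint's own frame. They favor matches that preserve these contexts, and report a logo when a fraction $\tau$ of its keypoints is matched.

A small $\tau$ tolerates more occlusion. However, no alignment model is imposed, so a false match may be assembled from unrelated pieces of the test image. This raises a question: *how much of a logo can be matched, with its contexts preserved, in an image that does not contain it?* We call the limiting fraction the *chance level*.

### A. Related Work

The contexts of [1] are relatives of shape contexts [2]. The analysis in [1] treats the numbers of agreements in the context cells as independent binomial variables. Under that assumption, its bound tolerates clutter exponential in the size of the logo. Earlier, Grimson and Huttenlocher [3] derived acceptance thresholds from an occupancy model, for matches generated by one geometric transformation. Neither work maximizes over all context-preserving correspondences between geometric configurations.

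For isotropic contexts, our question concerns the largest common induced subgraph. Chatterjee and Diaconis [4] showed that for two copies of $G(n,1/2)$ it has about $4\log_2 n$ vertices, and suggested studying other graph models. Surya, Warnke and Zhu [5] treated general constant edge probabilities. Common subtrees of random trees are studied in [6], and low-distortion bijections between random point sets in [7]. We know of no earlier determination for random geometric graphs.

Our answer involves Moser's constant $m_1$, the supremum of the upper densities of measurable planar sets with no two points at distance $1$. Croft [8] proved $m_1\ge0.22936$. Ambrus, Csiszárik, Matolcsi, Varga and Zsámboki [9] proved $m_1\le0.247$, settling a conjecture of Erdős. Li and Su [10] recently identified $m_1$ as the limiting worst independence ratio of finite unit-distance graphs. Our problem is different, since random points almost surely span no unit distance.

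### B. Paper Contribution and Organization

We determine the chance level for Poisson images, away from the critical parameters. The main step is an upper bound that assumes nothing about the geometry of the test image.

Three ideas in the proof are borrowed. Describing a set by a small greedy fingerprint goes back to Kleitman and Winston [11]. Fourier decay is used to pass between scales in distance problems by Bukh [12]. Density points are a standard means of removing a null set of forbidden pairs; see [13].

Section II defines the model, Section III states the results, and Section IV discusses them. The main proofs are in the appendices.

## II. Context-Consistent Matching

### A. Context

A keypoint $x=(z,\phi,r)$ has a position $z\in\mathbb C$, an orientation $\phi$ and a context radius $r\in I$. The scale is *variable* if $I=[1,b]$ with $b>1$. It is *fixed* if $I=\{1\}$, and we then put $b=1$. The measure $dx$ is Lebesgue measure in $z$ times the uniform probability in $(\phi,r)$. We write $|\cdot|$ for measure and $\#$ for cardinality.

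In the frame of $x$, a point $w$ has position
$$u(x,w)=e^{-i\phi}(w-z)/r .$$
A keypoint used as second argument stands for its position. Cut the unit disk into $N_r$ bands of equal width and $N_a$ equal sectors, where $N_a=1$ or $N_a\ge3$. For $x'\neq x$, let $c(x,x')$ be the cell containing $u(x,x')$, with $c(x,x')=0$ outside the disk. These labels encode the adjacency matrices $\mathbf P_{\theta,\rho}$ and $\mathbf Q_{\theta,\rho}$ of [1]. The number of coordinates of $x$ on which its context depends is
$$d=2+\mathbb 1_{\{N_a\ge3\}}+\mathbb 1_{\{\text{variable scale}\}}. \tag{1}$$

The logo $\mathcal S_X$ and the test image $\mathcal S_Y$ are independent Poisson processes over the window $[0,\ell]^2$, with intensities $k\,dx$ and $\kappa\,dx$, where $\kappa\ge k$. Put $n=k\ell^2$. Throughout, $k\to\infty$ and $\ell\to\infty$, while $N_a,N_r,b$ are fixed. "With high probability" (w.h.p.) means with probability tending to $1$.

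### B. Matching

A *matching* is an injection $\pi$ from a subset $A\subset\mathcal S_X$ into $\mathcal S_Y$. Two keypoints $x,x'\in A$ *conflict* if
$$c(x,x')\ne c(\pi x,\pi x')\quad\text{or}\quad c(x',x)\ne c(\pi x',\pi x).$$
For an integer $h\ge0$, the matching is *$h$-consistent* if each keypoint conflicts with at most $h$ others. Let $L_h$ be the largest size of such a matching. Thus $L_0$ counts the keypoints on which all the adjacency matrices can be made to agree. As in the theoretical analysis of [1], descriptors carry no information.

### C. Avoiding Sets

A measurable set $V\subset\mathbb C\times I$ is *avoiding* if
$$|z-z'|\ne jr/N_r\qquad\text{for all }(z,r),(z',r')\in V,\ 1\le j\le N_r .$$
Let $\mathfrak a$ be the supremum of the upper densities of avoiding sets. For fixed scale and $N_r=1$, this is $m_1$. Let $a_R$ be the supremum of the measures of avoiding subsets of $[0,R]^2\times I$.

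**Proposition 1:** We have $a_R/R^2\to\mathfrak a$ as $R\to\infty$, and $0<\mathfrak a\le\min\{m_1,1/(N_r+1)\}$.

*Proof:* An avoiding subset of $[0,R]^2\times I$ stays avoiding when repeated with period $R+b+1$. Conversely, any avoiding set can be cut along a grid of side $R$. Hence
$$a_R/(R+b+1)^2\le\mathfrak a\le a_R/R^2 .$$
This gives the limit. It also gives positivity, since $a_R=R^2$ for small $R$.

The slice of an avoiding set at scale $r$ avoids the distance $r$. Its translates by $jr/N_r$, $0\le j\le N_r$, are pairwise disjoint. So each slice obeys both upper bounds, and Fatou's lemma concludes. ∎

## III. The Chance Level of Logo Detection

Suppose that, for fixed $\gamma\ge1$ and $0\le\delta<1$,
$$\kappa=k^{\gamma+o(1)},\qquad h+1=k^{\delta+o(1)},\qquad\text{and put}\quad\Lambda=\frac{\gamma}{1-\delta}. \tag{2}$$
For exact matchings, $\Lambda=\gamma$.

**Proposition 2:** Assume (2) and $k\log k/\log n\to\infty$. For every $\varepsilon>0$, the following hold w.h.p.

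1. If $\Lambda>d$, then $L_h\ge(1-\varepsilon)n$.
2. If $N_a=1$ or $\Lambda>3$, then $L_h\ge(\mathfrak a-\varepsilon)n$.
3. If $\Lambda<d$, then $L_h\le(\mathfrak a+\varepsilon)n$.
4. If $N_a\ge3$ and $\Lambda<3$, then $L_h\le\varepsilon n$.

Parts 3 and 4 also hold for any deterministic test image such that
$$\log\#\mathcal S_Y=o(k\log k)\ \text{ and each context has at most }k^{\gamma+o(1)}\text{ keypoints}. \tag{3}$$

*Proof:* See Appendix A for parts 1 and 2, and Appendix B for the rest. ∎

TABLE I. Limit of $L_h/n$ in probability, under the assumptions of Proposition 2.

| Context | Scale | Limit $0$ | Limit $\mathfrak a$ | Limit $1$ |
|---|---|---|---|---|
| $N_a=1$ | fixed | none | $\Lambda<2$ | $\Lambda>2$ |
| $N_a=1$ | variable | none | $\Lambda<3$ | $\Lambda>3$ |
| $N_a\ge3$ | fixed | $\Lambda<3$ | none | $\Lambda>3$ |
| $N_a\ge3$ | variable | $\Lambda<3$ | $3<\Lambda<4$ | $\Lambda>4$ |

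The condition on $k$ has the right order.

**Proposition 3:** If $k\log k/\log n\to0$, then $L_0/n\to1$ in probability, for any $\kappa\ge k$.

*Proof:* See Appendix C. ∎

**Corollary 1:** Take two independent random geometric graphs, each on $n$ uniform points of a square, with the same mean degree $D\to\infty$, $D=o(n)$. The number of vertices of their largest common induced subgraph, divided by $n$, tends in probability to
$$m_1\ \text{ if }\ D\gg\frac{\log n}{\log\log n},\qquad\qquad 1\ \text{ if }\ D\ll\frac{\log n}{\log\log n}.$$

*Proof:* Take $N_a=N_r=1$, fixed scale, $\kappa=k$ and $h=0$, so that $D\sim\pi k$ and $\Lambda=1<d$. A Poisson sample can be coupled with a sample of size $n$ so that they differ by $o(n)$ points w.h.p. This changes $L_0$ by $o(n)$. ∎

## IV. Properties and Considerations

**Why avoiding sets appear.** Suppose that a cell boundary of a matched keypoint runs through a region rich in matched keypoints. The labels on its two sides then locate that keypoint very precisely, and an unrelated image is unlikely to offer a counterpart. Band boundaries can be escaped by matching only an avoiding set. Sector boundaries cannot, because they start at the keypoint itself.

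**Setting $\tau$.** Consider the rule that accepts when $L_h\ge\tau\,\#\mathcal S_X$. Its false acceptance probability tends to $0$ when $\tau$ is above the value in Table I, and to $1$ when $\tau$ is below it.

The setting of [1] has $N_a=N_r=8$ and variable scale. Here every fixed $\tau>0$ is safe for $\Lambda<3$, and every $\tau>1/9$ is safe for $\Lambda<4$. No $\tau<1$ is safe for $\Lambda>4$. Thus polynomial clutter already contains an almost complete false copy, in contrast with the exponential tolerance of the binomial model. A finer fixed partition does not move these exponents.

For isotropic contexts of fixed scale and $\Lambda<2$, the value $\tau=1/4$ is safe. This follows from the resolution of Erdős's conjecture in [9].

**Tolerance to errors.** The staircase also appears for images of equal density. With $\gamma=1$ and the contexts of [1], its steps occur at $k^{2/3}$ and $k^{3/4}$ conflicts per keypoint.

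## V. Conclusion

Away from the critical parameters, the fraction of a Poisson logo that can be matched by chance tends to $0$, to $1$, or to an extremal density from Euclidean geometry. The results concern all consistent matchings, and do not describe which one a particular iteration returns.

We have not determined the limit at the steps of Table I, or when $k\log k\asymp\log n$. Two-sector contexts and informative descriptors are not covered.

## Appendix A: Proof of Proposition 2, Lower Bounds

Put $t=(h+1)/(k\log k)$. Then $t\to0$, and $\kappa t^p\to\infty$ whenever $\Lambda>p$. We use two observations.

*Matching in boxes.* Partition the keypoint space over the window into boxes of equal measure $v$, with $\kappa v\to\infty$. In each box, match as many keypoints as possible. If $N$ and $M$ are the logo and test counts of a box, the expected number left unmatched is
$$\mathbb E(N-M)_+=kv\;\mathbb E\Big(1-\frac{M}{N+1}\Big)_+=o(kv).$$
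The last step uses $kv\le\kappa v\to\infty$. So w.h.p. all but $o(n)$ logo keypoints are matched.

*Fragile pairs.* Call two logo keypoints *fragile* if one lies within $Ct$ of a cell boundary of the other, where $C$ is a large constant. A typical keypoint has $O(kt)$ fragile partners on average. By Markov's inequality, the expected number of keypoints with more than $h$ fragile partners is
$$O\big(nkt/(h+1)\big)=o(n).$$
We delete these keypoints.

For part 1, use boxes of side of order $t$ in the $d$ coordinates counted by (1). Then $\kappa v\to\infty$. Only fragile pairs can conflict, so the remaining matching is $h$-consistent.

For part 2, choose a compact avoiding set $V\subset[0,R]^2\times I$ of measure close to $a_R$, and repeat it with period $R+b+1$. By compactness, there is $\eta>0$ such that
$$\big|\,|z-z'|-jr/N_r\big|\ge\eta$$
for all pairs in the periodic set and all $1\le j\le N_r$.

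Use boxes of a constant side at most $\eta/10$ in $(z,r)$. If $N_a\ge3$, refine them to side of order $t$ in $(z,\phi)$. Again $\kappa v\to\infty$. Keep only the logo keypoints in the periodic set. Their band labels are preserved, including the label $0$, and their sector labels can change only for fragile pairs. The matching has size
$$\big(|V|/(R+b+1)^2-o(1)\big)\,n .$$
Let $R\to\infty$ and apply Proposition 1. ∎

## Appendix B: Proof of Proposition 2, Upper Bounds

The Poisson test image satisfies (3) w.h.p. Indeed, $\log\#\mathcal S_Y=\log n+O(\log k)$, and its largest context has $O(\kappa+\log\#\mathcal S_Y)$ keypoints. So we fix any sequence of test images satisfying (3).

Fix $R\ge1$. Let $Q$ be the space of keypoints with position in $[0,R]^2$, and put $X=\mathcal S_X\cap Q$. Set $(p,a)=(d,a_R)$ for part 3, and $(p,a)=(3,0)$ for part 4. We prove:

> **(∗)** For every $\varepsilon>0$, w.h.p. every $h$-consistent matching with domain in $X$ has size at most $(a+\varepsilon)k$.

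This suffices. Cut the window into squares of side $R$. The incomplete squares hold $o(n)$ keypoints. In a complete square, the largest matching size divided by $k$ is uniformly integrable, since it is bounded by a Poisson count divided by $k$. Summing (∗) over the squares gives
$$\mathbb E\big(L_h/n-(a+\varepsilon)/R^2\big)_+\to0 .$$
Then let $R\to\infty$.

Since $\Lambda<p$, we can choose $\gamma/p<\sigma<\sigma'<1-\delta$. In this appendix, put $t=k^{-\sigma}$ and $s=\lceil k^{\sigma'}\rceil$. For some $c_0>0$ and all large $k$,
$$k^{\gamma+o(1)}t^p\le k^{-c_0},\qquad st\to\infty,\qquad s\log k=o(k),\qquad s(h+1)=o(k). \tag{4}$$

### A. Pinning a Keypoint

A *piece* $J$ is a closed arc of one of the band circles in the unit disk, or a closed segment of a sector ray within $0<|u|<1$. We take its endpoints from a fixed countable dense set. Its two *strips* consist of the points at normal distance in $(0,t)$ from $J$, one strip on each side.

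Consider an open rational box $B\subset Q$ and pieces $J_1,\dots,J_p$. A finite set $F$ of keypoints, called *anchors*, *pins* $x\in B$ if each of the $2p$ strips contains $u(x,w)$ for some $w\in F$. The *signature* of $x$ is $(c(x,w))_{w\in F}$.

We call $(B;J_1,\dots,J_p)$ a *gauge of rank $p$* if there is $C$ with the following property. For all small $t$ and all $F$, the pinned points of $B$ with any one signature have measure at most $Ct^p$. There are countably many gauges.

Given a measurable set $Z\subset[0,R]^2$, call a piece $J$ *active at $x$* if
$$\{u\in J:z+re^{i\phi}u\in Z\}$$
has positive length.

**Lemma 1:** For almost every $x\in Q$ with $z\in Z$:

(a) if $N_a\ge3$, some gauge of rank $3$ has $x\in B$ and all its pieces active at $x$;

(b) if a band circle of $x$ meets $Z$ in positive length, the same holds with a gauge of rank $d$.

*Proof:* Apply the one-dimensional density theorem in each direction, and then Fubini's theorem. This shows that, for almost every such $x$, every sector ray of $x$ meets $Z$ in positive length. On any boundary curve meeting $Z$ in positive length, there are infinitely many points all of whose neighborhoods do so too. We select $p$ such points $w_1,\dots,w_p$.

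The circles and rays are locally the zero sets of
$$G(x,w)=|w-z|-jr/N_r,\qquad G(x,w)=\operatorname{Im}\big(e^{-i(\phi+\vartheta)}(w-z)\big),$$
where $\vartheta$ is the angle of the ray. At a point $w=z+\lambda v$ of the curve, with $\lambda>0$ and $|v|=1$, their differentials in $x$ are respectively
$$-\langle v,dz\rangle-\frac{j}{N_r}\,dr,\qquad\qquad-\langle iv,dz\rangle-\lambda\,d\phi .$$

For (a), select two points on one ray and one point on a nonparallel ray. For (b) with $N_a\ge3$, use the same points, and add a point of the circle if the scale is variable. For (b) with $N_a=1$, select two non-antipodal points of the circle if the scale is fixed, and three distinct points if it is variable. In each case, the $p$ functions $G_i$ depend on only $p$ coordinates of $x$, and their differentials are independent.

Take a small box $B\ni x$ and small pieces around the points $u(x,w_i)$. These pieces are active at $x$. Let $x',x''\in B$ be pinned with the same signature, and let $\xi\neq0$ be their difference in the $p$ relevant coordinates.

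By independence and continuity, there is $c_1>0$, depending only on the box and pieces, with the following property. For some $i$, as we move from $x'$ to $x''$, the function $G_i(\cdot,w)$ changes by at least $c_1|\xi|$, in the same direction for all $w$ near $w_i$.

Choose the anchor $w$ of $x'$ in the strip of $J_i$ from which $G_i$ moves toward zero. Then $|G_i(x',w)|\le bt$. The function cannot take the opposite sign at $x''$, because the label of $w$ is unchanged. Hence $|\xi|\le bt/c_1$, which gives the bound $Ct^p$. ∎

### B. Two Counting Lemmas

Cut $[0,R]^2$ into $C_R$ squares of diameter less than $1$. Given an $h$-consistent matching, choose one matched representative in each occupied square, and delete the keypoints that conflict with a representative. This deletes $O(h)=o(k)$ keypoints.

The image of what remains lies in a set formed by at most $C_R$ test keypoints and their contexts. Call an $h$-consistent matching with this property *local*. It suffices to prove (∗) for local matchings.

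**Lemma 2:** Fix a gauge of rank $p$ and $\varepsilon>0$. W.h.p., for every local matching with domain $A\subset X$ and every $F\subset A$ with $\#F\le8s$, at most $\varepsilon k$ points of $A\cap B$ are pinned by $F$.

*Proof:* Condition on $N=\#X$, which is at most $2kR^2$ w.h.p. The points of $X$ are then independent and uniform.

Fix the indices of the anchors, the at most $C_R$ test keypoints in the definition of locality, and the images of the anchors. By (3) and (4), there are $e^{o(k\log k)}$ choices. Now reveal the anchors.

At most $k^{\gamma+o(1)}$ test keypoints are available as images, so they show at most that many signatures with respect to $\pi(F)$. The pinned points of $B$ having one of these signatures form a set of measure at most $k^{-c_0}$, by the gauge property and (4). The probability that at least $\varepsilon k/2$ of the other points fall in this set is at most
$$2^Nk^{-c_0\varepsilon k/2}.$$
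This survives the union bound. A matched pinned point outside the set is either an anchor or conflicts with one. There are at most $8s(h+1)=o(k)$ such points. ∎

**Lemma 3:** Let $F\mapsto E(F)\subset Q$ be a deterministic measurable rule, which may depend on $k$. For every $\varepsilon>0$, w.h.p. all $F\subset X$ with $\#F\le8s$ satisfy
$$\#(X\cap E(F))\le k|E(F)|+\varepsilon k .$$

*Proof:* Condition on $N=(1+o(1))kR^2$, and reveal the points of $F$. Hoeffding's inequality bounds the failure probability by $e^{-\Omega(k)}$. There are $e^{O(s\log k)}=e^{o(k)}$ choices of indices. ∎

### C. Passing to Thin Strips

Let $S$ be one of the strips of a piece $J$. For $g$ supported in $Q$, define
$$T_tg(w)=\frac1t\int_Qg(x)\,\mathbb 1_{\{u(x,w)\in S\}}\,dx=\iint r^2g(w-re^{i\phi}u,\phi,r)\,d\nu_t(u)\,d(\phi,r),$$
where $\nu_t=t^{-1}\mathbb 1_S\,du$. As $t\to0$, the measure $\nu_t$ converges weakly to arc length $\nu_0$ on $J$. Define $T_0$ by the last expression, with $\nu_0$ in place of $\nu_t$.

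**Lemma 4:** If $g_j\to g$ weakly in $L^2(Q)$ and $t_j\to0$, then $T_{t_j}g_j\to T_0g$ strongly in $L^2(\mathbb C)$.

*Proof:* Taking Fourier transforms in the position gives
$$\widehat{T_tg}(\omega)=\int r^2\,\hat\nu_t(re^{-i\phi}\omega)\,\hat g(\omega,\phi,r)\,d(\phi,r).$$
Along the sequence, this converges for each $\omega$ and is uniformly bounded. It remains to control high frequencies.

A disk of radius $\lambda$ has $\nu_t$-measure $O(\lambda)$, uniformly in $t\ge0$. The Bessel estimate $\int_0^{2\pi}e^{i\lambda\cos\phi}d\phi=O(\lambda^{-1/2})$ therefore gives
$$\int_0^{2\pi}|\hat\nu_t(re^{-i\phi}\omega)|^2\,d\phi\le C|\omega|^{-1/2}\iint|u-u'|^{-1/2}\,d\nu_t\,d\nu_t\le C'|\omega|^{-1/2}.$$
By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\int_{|\omega|>K}|\widehat{T_tg}|^2\le C''K^{-1/2}\|g\|_2^2$$
uniformly in $t$. ∎

### D. Proof of (∗)

Suppose that (∗) fails. Then, along a subsequence and with probability bounded away from zero, there is a local matching whose domain $A$ has size at least $(a+\varepsilon)k$, for some fixed $\varepsilon>0$.

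We will use Lemma 2 for all gauges, and Lemma 3 for countably many rules, each with all rational tolerances. These are countably many events, each holding w.h.p. By a diagonal choice, we obtain a deterministic sequence of realizations and of such matchings along which each event eventually holds.

Pass to a subsequence on which $k^{-1}\sum_{x\in A}\delta_x$ converges weakly. Lemma 3, applied to rational boxes, shows that the limit is $f\,dx$ with
$$0\le f\le1,\qquad\int_Qf\ge a+\varepsilon. \tag{5}$$
Put $Z=\{z:\int f\,d(\phi,r)>0\}$. For almost every $x$, $f(x)>0$ implies $z\in Z$.

**Claim.** *For every gauge of rank $p$, we have $f=0$ at almost every $x\in B$ at which all the pieces are active.*

*Step 1: choosing the anchors.* For each of the $2p$ strips $S$, with its own operator $T_t$, put
$$U_S(F)=\{x\in Q:u(x,w)\notin S\text{ for all }w\in F\}.$$
Start with $F=\emptyset$. As long as some strip $S$ and some $w\in A$ satisfy
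$$T_t\mathbb 1_{U_S(F)}(w)>R^2/(st),$$
add $w$ to $F$. Each addition lowers one of the measures $|U_S(F)|$ by more than $R^2/s$ and raises none. So the process stops with $\#F\le2ps\le8s$. At that point, for every $S$,
$$A\subset E_S(F):=\{x\in Q:T_t\mathbb 1_{U_S(F)}(z)\le R^2/(st)\}. \tag{6}$$

*Step 2: few active points lack an anchor.* On a further subsequence, $\mathbb 1_{U_S(F)}$ and $\mathbb 1_{E_S(F)}$ have weak limits $g_S$ and $\chi_S$. By Lemma 4 and $st\to\infty$, we have $\chi_S(x)=0$ almost everywhere on $\{T_0g_S(z)>0\}$.

Apply Lemma 3 to the rules $E_S(F)\cap B'$, where $B'$ ranges over rational boxes. Together with (6), this gives $f\le\chi_S$. Hence $T_0g_S=0$ almost everywhere on $Z$. By Fubini's theorem,
$$0=\int_ZT_0g_S=\int_Qg_S(x)\,r^2\,\nu_0\{u:z+re^{i\phi}u\in Z\}\,dx .$$
So $g_S=0$ almost everywhere on the set where the piece of $S$ is active.

*Step 3: few pinned points are matched.* A point of $A\cap B$ is either pinned or lies in some $U_S(F)$. By Lemma 2, only $o(k)$ are pinned. Lemma 3, applied to the rules $U_S(F)\cap B'$, now gives
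$$f\le\sum_Sg_S\quad\text{almost everywhere on }B.$$
With Step 2, this proves the claim.

For part 4, the claim and Lemma 1(a) give $f=0$ almost everywhere. This contradicts (5).

For part 3, let $V=\{(z,r):\int f\,d\phi>0\}$. By the claim and Lemma 1(b), for almost every $(z,r)\in V$ all the band circles meet $Z$ in zero length. Let $V'$ consist of the density points $(z,r)\in V$ for which $z$ is a density point of $Z$. Then $|V'|=|V|\ge\int f$.

We show that $V'$ is avoiding. Suppose that $(z,r),(z',r')\in V'$ and $z'=z+jre^{i\vartheta}/N_r$. Choose $(z_1,r_1,\vartheta_1)$ uniformly in a box of side $\eta$ around $(z,r,\vartheta)$, keeping $r_1=1$ if the scale is fixed. As $\eta\to0$, we have $(z_1,r_1)\in V$ with probability tending to $1$.

The point $z_1+jr_1e^{i\vartheta_1}/N_r$ has density $O(\eta^{-2})$ on a disk of radius $O(\eta)$ around $z'$. So it lies in $Z$ with probability tending to $1$. But these two events occur together with probability zero, since the band circles of almost every point of $V$ meet $Z$ in zero length.

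Thus $V'$ is avoiding, and $\int f\le a_R$. This contradicts (5) and proves (∗). ∎

## Appendix C: Proof of Proposition 3

By thinning the test image, we may assume $\kappa=k$. Fix $R$, and pack the window with $M\asymp n/k=n^{1-o(1)}$ squares of side $R$, separated by corridors of width $b+1$. Keypoints in different squares are outside each other's contexts.

Cut the keypoint space over each square into boxes of side of order $t=1/(k\log k)$. The *type* of a square is its vector of box counts. Squares with more than $2kR^2$ keypoints hold $o(n)$ keypoints in total w.h.p., and we discard them. The other squares have at most
$$H=(Ct^{-4})^{2kR^2}=e^{O(k\log k)}=n^{o(1)}$$
types.

If a type has probability $q$, its numbers of occurrences in the two images differ by at most $\sqrt{2Mq}$ in expectation. Summed over the types, this is at most $\sqrt{2MH}=o(M)$. So w.h.p. all but $o(M)$ logo squares can be paired with test squares of the same type.

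Match paired squares box by box, and delete the $o(n)$ keypoints that have a fragile partner, as in Appendix A. No conflict remains, and the matching has size
$$\big(R^2/(R+b+1)^2-o(1)\big)\,n .$$
Let $R\to\infty$. ∎
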